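# Exact Approximability of Recurring Budgets: Biocontrol with Several Resources in Predator-Prey Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Biocontrol fights an invasive species by releasing its predator, and each year's releases must be paid for from that year's supply of $k$ resources. Bjorck et al. (2017) cast this task as submodular maximization under sparse packing constraints, with guarantees that deteriorate linearly in $k$. We determine the exact approximability of their problem for every fixed $k\ge3$. It is
$$\rho^*=1-e^{-e/(e+1)}=0.5186\ldots$$
For every $\varepsilon>0$ and any number of years, the ratio $\rho^*-\varepsilon$ is attainable in polynomial time, while $\rho^*+\varepsilon$ is NP-hard. The best ratio therefore does not decay with $k$, but it lies well below the $1-1/e$ available for a single year. The same threshold governs the dynamic problem, where releases respond to the invasion and the benchmark is the optimal policy. Three resources are exactly what it takes to reach the threshold: with two we attain $0.522$. The results apply generally to maximum coverage with multidimensional group budgets.

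## Introduction

An invasive species moves through a landscape as a cascade, and so does a predator released to contain it. Motivated by the hemlock woolly adelgid, Bjorck et al. (2017) asked where and when to release the predator so as to save as much land as possible, for as long as possible. What sets their problem apart is its **recurring budgets**. Every year brings a fresh allowance of $k$ resources, such as reared insects and volunteer effort, and nothing can be moved between years. The same structure appears whenever many periods or agents, each with budgets of its own, contribute to one coverage objective.

Bjorck et al. treat recurring budgets as $k$-column-sparse packing constraints. They give a fast $O(k\log(kT))$-approximation for $T$ years, and the slower method of Bansal et al. (2012) gives $O(k)$. General sparse packing is hard to approximate within $\Omega(k/\log k)$ (Hazan, Safra, and Schwartz 2006), and Bjorck et al. suggest that a manager who reacts to the invasion meets the same barrier.

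More can be said when $k$ is fixed. If all releases fall in one year, the best ratio is $1-1/e$ (Feige 1998; Kulik, Shachnai, and Tamir 2013). Using that algorithm as an approximate oracle inside the continuous greedy method (Calinescu et al. 2011) gives $1-e^{-(1-1/e)}\approx0.468$ for any number of years. These are the best bounds we know of. They leave open whether a long horizon costs anything at all, how the answer depends on $k$, and whether good policies are harder to find than good plans.

We answer these questions for every fixed $k\ge3$. Our contributions are 1) **an algorithm with ratio $\rho^*-\varepsilon$ for every fixed $k$**, based on a rounding rule that deliberately gives up the expensive releases in a fraction $1/(e+1)$ of the years. 2) **Matching NP-hardness for every $k\ge3$**, even when the cascades are deterministic. 3) **The same guarantee against the optimal adaptive policy**, although the underlying decision process has exponentially many states and an arbitrary horizon. 4) **A strictly better ratio for two resources**, the number used in the adelgid study, which shows that the hardness cannot be extended to $k=2$.

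## Problem Formulation

### The Predator-Prey Model

We use the model of Bjorck et al. (2017). The landscape is a directed graph on a set $V$ of $n$ patches, and time runs over years $1,\dots,T$, with $T$ given in unary. Each patch is unoccupied, in the prey state, or in the predator state. Patches in the last two states are *occupied*. The initial state is given, and between consecutive years the following happen simultaneously.

- An unoccupied patch enters the prey state if a **prey coin** succeeds on an edge into it from an occupied patch.
- A prey patch enters the predator state if a **predator coin** succeeds on an edge into it from a predator patch.

Each edge has a given rational success probability for each kind of coin. All coins are independent and are tossed anew every year. After the spread, the manager releases predators on a set $X_t\subseteq V$, and the prey patches in $X_t$ enter the predator state.

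### Problem Definition

We identify the releases with a set $X\subseteq V\times[T]$ of *items*. Let $P_t(X)$ be the set of prey patches at the end of year $t$. The payoff is
$$f(X)=\sum_{t=1}^T\big(|P_t(\emptyset)|-|P_t(X)|\big),\tag{1}$$
a random quantity whose expectation we maximize.

Year $t$ has a nonnegative rational $k\times n$ cost matrix $A^{(t)}$, scaled so that all budgets equal one. The set $X_t$ is *feasible* if $A^{(t)}\mathbf 1_{X_t}\le\mathbf 1$. An item may be unaffordable on its own.

A **plan** fixes feasible sets $X_1,\dots,X_T$ in advance. A **policy** chooses a feasible $X_t$ after seeing the states up to year $t$. A polynomial-time policy is a randomized algorithm that makes these choices as the years pass. We assume that some prey patch is affordable in year 1, so that both optima are at least 1. Without this assumption our guarantees hold with an arbitrarily small additive error.

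## Algorithms

Two properties of the model, proved in the appendix, reduce it to a coverage problem.

**Proposition 1** *Given all coins, one can compute in polynomial time a list of at most $M=nT$ sets $C\subseteq V\times[T]$ such that $f(X)$ is the number of listed sets that $X$ meets.*

**Proposition 2** *A polynomial-time policy that sees all past coins can be run in polynomial time, with the same expected payoff, by a manager who sees only the states.*

We call the sets in Proposition 1 *targets*, and write $C_t=\{v:(v,t)\in C\}$.

Our algorithms solve the following **recurring coverage problem**. There is a random sequence $\xi=(\xi_1,\dots,\xi_{T+1})$, unaffected by our choices, and any prefix of it can be extended by conditional sampling in polynomial time. The sequence determines a list of at most $M$ targets, computable in polynomial time. We choose a feasible $X_t$ after seeing $\xi_1,\dots,\xi_t$, and we earn the number of targets met. Let $\mathrm{OPT}$ be the largest expected payoff of any such rule.

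Plans are the case in which all coins are placed in $\xi_{T+1}$. For policies, $\xi_t$ consists of the coins tossed just before year $t$. When $\xi$ is deterministic, the problem is maximum coverage with $k$ budgets per group.

### A Relaxation with Large and Small Items

Write $\alpha=1-1/e$. To see where $\rho^*$ comes from, suppose that every year offers many mutually exclusive packages, each consisting of one large item and a choice among many small ones. Choosing the small items within a package is itself a coverage problem, so an efficient algorithm may collect only an $\alpha$ fraction of their worth. A second loss of the same kind occurs between years. Compounding the two gives $1-e^{-\alpha}\approx0.468$.

The first loss can be avoided by dropping the large item and spending the whole budget on a mixture of small items from all packages. If we do this in a random fraction $q$ of the years, we collect large items at rate $1-q$ and small items at rate $q+(1-q)\alpha$. The rates agree at $q=1/(e+1)$, where both equal $e/(e+1)$. Our main theorem says that this tradeoff is always achievable and in general cannot be improved.

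**Theorem 1** *Fix $k$ and $\varepsilon>0$.*

*(a) There is a randomized polynomial-time algorithm whose plan has expected payoff at least $\rho^*-\varepsilon$ times that of the optimal plan. There is a polynomial-time policy with expected payoff at least $\rho^*-\varepsilon$ times that of the optimal policy.*

*(b) If $k\ge3$, approximating either optimum within $\rho^*+\varepsilon$ is NP-hard, even when all coins are deterministic. No randomized polynomial-time algorithm or policy attains this ratio in expectation unless $\mathrm{NP}=\mathrm{RP}$.*

*(c) If $k\le2$, the ratio in (a) can be raised to $0.522>\rho^*$.*

The proof combines Theorems 2–5 and is given at the end of the section. Throughout, fix $0<\gamma\le1/4$ and let
$$\delta=\frac{\gamma^3}{8k},\qquad \ell=\Big\lceil\frac{k}{\gamma\delta}\Big\rceil,\qquad m=\Big\lceil\frac2\gamma\Big\rceil.$$
When the year is clear, we write $A$ for its cost matrix, $A_v$ for a column, and $r(B)=\mathbf 1-A\mathbf 1_B$ for the budget left by $B$. We ignore the rounding of irrational constants and probabilities to polynomially many bits, whose effect is exponentially small.

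**Definition 1** *A configuration for year $t$ is a pair $(B,y)$, where $B$ is a feasible set of at most $\ell$ patches, $y\in[0,1]^V$ satisfies $Ay\le r(B)$, and $A_v\le\delta\,r(B)$ whenever $y_v>0$.*

For any pair $(B,y)$ and any target $C$, define
$$z_{C,t}(B,y)=\min\{1,\ |B\cap C_t|+y(C_t)\},\qquad\text{where } y(C_t)=\sum_{v\in C_t}y_v.$$
A relaxed solution consists of $m$ configurations $x_t^1,\dots,x_t^m$ for each year. We put $\bar z_{C,t}=\frac1m\sum_j z_{C,t}(x^j_t)$.

### Solving the Relaxed Problem

The configurations with superscript $j$ form *layer* $j$. Each layer is greedy with respect to its own past and to the whole of the lower layers, whose future it predicts by running them on simulated data.

Fix $c\in[1/2,1]$ and let $\theta=c/(m+1)$. For a list $S$ of pairs $(t,x)$ and an outcome $\xi$, define
$$w_C(S)=\prod_{(t,x)\in S}\big(1-\theta z_{C,t}(x)\big),\qquad \Phi(S)=\sum_C\big(1-w_C(S)\big).$$
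Appending $(t,x)$ to $S$ raises $\Phi$ by
$$\Delta_t(x\mid S)=\theta\sum_Cw_C(S)\,z_{C,t}(x).$$
This quantity lies in $[0,M]$ and can only decrease as $S$ grows.

Let $S_j$ list layers $1,\dots,j$ over all years. Let $S_{j,t}$ be $S_{j-1}$ together with the entries of layer $j$ before year $t$. The *history* $H_{j,t}$ consists of $\xi_1,\dots,\xi_t$, the lower layers up to year $t$, and layer $j$ before year $t$. Finally, set
$$\eta=\frac\gamma{mT},\qquad L=\Big\lceil\frac{4Mn}\eta\Big\rceil,\qquad N=\Big\lceil\frac{8M^2}{\eta^2}\ln\frac{8M\,(2L+2)^n}{\eta}\Big\rceil .$$

---
**Algorithm 1** Choose$(j,t,H_{j,t})$

1. Generate $N$ independent extensions of the history. In each, sample $\xi_{t+1},\dots,\xi_{T+1}$ in turn. After each $\xi_s$ with $s\le T$, call Choose for year $s$ and layers $1,\dots,j-1$.
2. Let $\hat G(x)$ be the average of $\Delta_t(x\mid S_{j,t})$ over the extensions.
3. For every feasible $B$ with $|B|\le\ell$, maximize $\hat G(B,y)$ over the $y$ for which $(B,y)$ is a configuration. Round $y$ down to multiples of $1/L$.
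4. **Return** the resulting configuration with the largest $\hat G$.
---

In year $t$ we obtain $x_t^1,\dots,x_t^m$ by calling Choose for $j=1,\dots,m$. Every call uses fresh random bits.

**Theorem 2** *For fixed $k$ and $\gamma$, Algorithm 1 runs in polynomial time, and*
$$\mathbb E\sum_C\Big(1-e^{-c\sum_t\bar z_{C,t}}\Big)\ \ge\ (1-e^{-c}-2\gamma)\,\mathrm{OPT}-\gamma .$$

**Proof.** Line 3 solves at most $(n+1)^\ell$ linear programs, since $\hat G(B,\cdot)$ is a nonnegative combination of minima of two affine functions. A call makes at most $NT$ calls to each lower layer, so it generates at most $(NT+1)^m$ calls in all. This is polynomial.

We first analyze one call. Let $G(x)=\mathbb E[\Delta_t(x\mid S_{j,t})\mid H_{j,t}]$. We claim that for every feasible set $Y$,
$$\mathbb E\big[G(x_t^j)\mid H_{j,t}\big]\ \ge\ (1-\gamma)\,G(Y,0)-\eta .\tag{2}$$

The function $g(Y)=\hat G(Y,0)$ is a weighted coverage function. If $|Y|\le\ell$, then $(Y,0)$ is a configuration. Otherwise, let $B$ consist of the first $\ell$ elements of $Y$ chosen greedily for $g$. By submodularity, each remaining element has marginal value at most $g(B)/\ell$ over $B$.

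The remaining elements together cost at most $r(B)$. In each resource $h$, therefore, at most $1/\delta$ of them cost more than $\delta r_h(B)$. Delete all such elements, and let $y$ be the indicator of the rest. Then $(B,y)$ is a configuration, and
$$\hat G(B,y)\ge g(Y)-\frac k\delta\cdot\frac{g(B)}\ell\ge(1-\gamma)g(Y).$$
Rounding down in line 3 loses at most $Mn/L\le\eta/4$. In both cases, then, $\hat G(x_t^j)\ge(1-\gamma)\hat G(Y,0)-\eta/4$.

Lower layers never read layer $j$, so the extensions in line 1 are independent samples from the true conditional law. There are at most $(2L+2)^n$ pairs $(B,y)$ with $B\subseteq V$ and $y$ on the grid, including all pairs $(Y,0)$. By Hoeffding's inequality and a union bound, $|\hat G-G|\le\eta/4$ on all of them, except with probability $\eta/(4M)$. The exceptional event costs at most $\eta/4$ in expectation. Adding the four errors proves (2).

Now let $X^*$ be the releases of an optimal rule, which we may take to be deterministic. Then $X_t^*$ is determined by $H_{j,t}$. Given $H_{j,t}$, the choice $x_t^j$ is independent of the true future of $\xi$ and of the lower layers. Put $D_j=\mathbb E\,\Phi(S_j)$. Telescoping over the years and applying (2) gives
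$$D_j-D_{j-1}=\sum_t\mathbb E\,\Delta_t(x_t^j\mid S_{j,t})\ \ge\ (1-\gamma)\sum_t\mathbb E\,\Delta_t\big((X_t^*,0)\mid S_j\big)-T\eta ,$$
where we also used $S_{j,t}\subseteq S_j$. For every outcome,
$$\sum_t\Delta_t\big((X_t^*,0)\mid S_j\big)\ \ge\ \theta\sum_{C:\,C\cap X^*\ne\emptyset}w_C(S_j)\ \ge\ \theta\big(f(X^*)-\Phi(S_j)\big).$$
With $\theta'=(1-\gamma)\theta$, it follows that
$$(1+\theta')(\mathrm{OPT}-D_j)\le\mathrm{OPT}-D_{j-1}+T\eta .$$
Hence $\mathrm{OPT}-D_m\le(1+\theta')^{-m}\mathrm{OPT}+\gamma$. Moreover,
$$m\ln(1+\theta')\ge m\theta'-m\theta^2/2\ge c-\gamma-2/m\ge c-2\gamma\ge0,$$
so $(1+\theta')^{-m}\le e^{-c}+2\gamma$.

Finally, $\theta\le c/(m+c)\le1-e^{-c/m}$. By convexity, $e^{-cz/m}\le1-\theta z$ for $z\in[0,1]$. Thus $\Phi(S_m)\le\sum_C(1-e^{-c\sum_t\bar z_{C,t}})$, which completes the proof. ∎

### Rounding the Configurations

Each year is rounded separately, without reference to the targets. Call a pair $(B,y)$ *admissible* if $B$ is feasible, $y\ge0$, $Ay\le r(B)$, and $A_v\le2\delta\,r(B)$ whenever $y_v>0$.

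For an admissible pair, the procedure Sample$(B,y)$ forms a set $R$ that contains each $v$ independently with probability $1-e^{-(1-\gamma)y_v}$. It returns $B\cup R$ if $A\mathbf 1_R\le r(B)$, and $B$ otherwise. Define the *nominal hit probability* of a target $C$ by
$$\pi(B,y)=\begin{cases}1&\text{if }B\cap C_t\neq\emptyset,\\ 1-e^{-y(C_t)}&\text{otherwise.}\end{cases}$$

**Lemma 1** *Sample$(B,y)$ returns a feasible set that meets $C_t$ with probability at least $(1-\gamma)^2\pi(B,y)$.*

**Proof.** Feasibility is clear, and we may assume that $B$ misses $C_t$. By concavity, $R$ meets $C_t$ with probability $1-e^{-(1-\gamma)y(C_t)}\ge(1-\gamma)\pi(B,y)$.

Order $C_t$, and condition on $v$ being its first element in $R$. This removes the earlier elements of $C_t$ from $R$ and leaves all other choices independent. Consider a resource with residual budget $r_h>0$. The patch $v$ uses at most $2\delta r_h\le\gamma r_h/2$ of it. The use by the rest of $R$ has mean at most $(1-\gamma)r_h$ and variance at most $2\delta r_h^2$. By Chebyshev's inequality, the budget is exceeded with probability at most $8\delta/\gamma^2=\gamma/k$.

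A resource with $r_h=0$ is not used by $R$ at all. So $R$ is kept with conditional probability at least $1-\gamma$. ∎

Write $(B_j,y_j)$, $j=1,\dots,m$, for the configurations of the current year, and $\mathbb E_j$ for the average over $j$.

---
**Algorithm 2** Round

1. With probability $q=1/(e+1)$, **return** Sample$(\emptyset,\mathbb E_j\,y_j)$.
2. Otherwise draw $j$ uniformly and **return** Sample$(B_j,y_j)$.
---

**Theorem 3** *Let $c=e/(e+1)$. For every $k$, Algorithm 2 returns a feasible set that meets each $C_t$ with probability at least $(1-\gamma)^2(1-e^{-c\bar z_{C,t}})$.*

**Proof.** The pair in line 1 is admissible because $r(B_j)\le\mathbf 1=r(\emptyset)$ for all $j$. By Lemma 1, it suffices to bound the average nominal hit probability. Let
$$\beta_j=\mathbf 1[B_j\cap C_t\ne\emptyset],\qquad \sigma_j=(1-\beta_j)\min\{1,y_j(C_t)\},$$
and let $\beta,\sigma$ be their averages. Then $\bar z_{C,t}=\beta+\sigma$.

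Line 1 has nominal hit probability at least $1-e^{-\sigma}$. Since $1-e^{-s}\ge\alpha s$ on $[0,1]$, we also have
$$\pi(B_j,y_j)\ge\beta_j+\alpha\sigma_j.\tag{3}$$
As $c=1-q$, the nominal probability of a miss is at most $qe^{-\sigma}+c(1-\alpha\sigma)-c\beta$.

Consider $D(s)=e^{-cs}-qe^{-s}-c(1-\alpha s)$. We have $D(0)=0$ and $D'(0)=q-c/e=0$. Also $D''(s)=c^2e^{-cs}-qe^{-s}>0$ for $s\ge0$, because $c^2>q$ and $c<1$. Hence $D(\sigma)\ge0$, and the nominal probability of a miss is at most
$$e^{-c\sigma}-c\beta\le e^{-c\sigma}(1-c\beta)\le e^{-c(\beta+\sigma)}.\qquad∎$$

### An Improvement for Two Resources

Algorithm 2 mixes small items from different configurations only after dropping the large items. With two resources it can do more. If two configurations both leave most of the first resource unused, then the one that leaves more of the second can host the other's small items. Configurations that leave little of both resources are cheap to include in line 1.

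**Theorem 4** *For $k\le2$ there is a polynomial-time rounding rule with the guarantee of Theorem 3 for $c=0.74$.*

**Proof.** By adding a free resource if necessary, assume $k=2$. Let $q=1-c=0.26$ and $r^j=r(B_j)$. Put $j$ in class 1 if $r^j_1\ge0.9$, in class 2 if $r_1^j<0.9\le r_2^j$, and in class 0 otherwise. Order class 1 by $r^j_2$ and class 2 by $r^j_1$, breaking ties arbitrarily.

For $i,j$ both in class 1 or both in class 2, set $h(j,i)=1$ if $j$ is above $i$, and $h(j,j)=1/2$. Set $h(j,i)=0$ in all other cases. Whenever $h(j,i)>0$ we have $0.9\,r^i\le r^j$, so the pair $(B_j,\ 0.8y_j+0.18y_i)$ is admissible. Define
$$\alpha_1=1-e^{-0.8},\qquad \alpha_2=1-e^{-0.18},$$
$$\rho_j=\alpha-(\alpha-\alpha_1)\,\mathbb E_i h(j,i)+\alpha_2\,\mathbb E_i h(i,j),\qquad \omega_j=\frac cq(1-\rho_j).$$
Since $\alpha_1\le\rho_j\le\alpha+\alpha_2<1$, we have $0\le\omega_j\le(c/q)e^{-0.8}<1.28$.

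The rule is as follows. With probability $q$, return Sample$(\emptyset,\mathbb E_j\,\omega_jy_j)$. Otherwise draw $j$ and $i$ independently and uniformly. Return Sample$(B_j,\ 0.8y_j+0.18y_i)$ with probability $h(j,i)$, and Sample$(B_j,y_j)$ with the remaining probability.

We check that the first pair is admissible. Its items are small by Definition 1, so only the budget needs an argument. Let
$$\omega_0=\frac{c}{qe}=1.0470\ldots,\qquad \kappa=\frac{c}{2q}(\alpha_2+\alpha_1-\alpha)=0.1185\ldots$$
Indices in class 0 have $\omega_j=\omega_0$. If class 1 or class 2 holds a fraction $\mu$ of the indices, it contributes $\omega_0\mu-\kappa\mu^2$ to $\mathbb E_j\omega_j$. Let $u$ be the total fraction in these two classes, so that their squared fractions sum to at least $u^2/2$. The use of either resource is then at most
$$0.9\,\omega_0(1-u)+\omega_0u-\kappa u^2/2\ \le\ 0.9424+0.1048u-0.059u^2\ <\ 0.99 .$$

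It remains to bound the nominal hit probability. Define $\beta_j,\sigma_j,\beta,\sigma$ as before. By convexity of the exponential,
$$\pi(B_j,\ 0.8y_j+0.18y_i)\ \ge\ 1-(1-\beta_j-\alpha_1\sigma_j)(1-\alpha_2\sigma_i).$$
Average this bound and (3) with weights $h(j,i)$ and $1-h(j,i)$. Using $h(j,i)+h(i,j)\le1$, the second branch has nominal hit probability at least
$$\beta+\mathbb E_j\rho_j\sigma_j-\alpha_2\big(\beta\sigma+\alpha_1\sigma^2/2\big).$$

Let $\chi(s)=e^{-s}-1+s$, which is increasing and convex for $s\ge0$. The first branch has nominal hit probability at least $s-\chi(s)$, where $s=\mathbb E_j\omega_j\sigma_j\le1.28\sigma$. Since $q\omega_j+c\rho_j=c$, the overall nominal hit probability is at least
$$c(\beta+\sigma)-q\,\chi(1.28\sigma)-0.122\,\beta\sigma-0.034\,\sigma^2.\tag{4}$$

The function $\chi(s)/s^2=\int_0^1(1-v)e^{-sv}\,dv$ is decreasing. Therefore
$$q\,\chi(1.28\sigma)\le q(1.28/c)^2\chi(c\sigma)\le0.78\,\chi(c\sigma),\qquad 0.22\,\chi(c\sigma)\ge0.22\,\chi(c)\sigma^2\ge0.047\,\sigma^2 .$$
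Convexity of $\chi$ and concavity of $1-e^{-c\sigma}$ give
$$\chi(c\beta+c\sigma)\ge\chi(c\sigma)+c\beta(1-e^{-c\sigma})\ge\chi(c\sigma)+0.38\,\beta\sigma .$$
So the three subtracted terms in (4) total at most $\chi(c\beta+c\sigma)$, and (4) is at least $1-e^{-c(\beta+\sigma)}$. Lemma 1 finishes the proof. ∎

### A Matching Lower Bound

We use Feige's (1998) hardness of maximum coverage, in the form stated by Kapralov, Post, and Vondrák (2013, Section 2). For all fixed $c_0,\zeta>0$, consider families $\mathcal F$ of equal-sized subsets of a universe $U$, divided into $K$ groups that each contain the same constant number $g$ of sets. It is NP-hard to distinguish between the following cases.

- **Yes.** One can choose a set from each group so that the chosen sets partition $U$.
- **No.** Any $h\le c_0K$ sets cover at most a fraction $1-(1-1/K)^h+\zeta$ of $U$.

We may assume that the sets have size $|U|/K$ and that $K\ge1+1/\zeta$, since other instances can be decided directly. Let $\psi(s)=1-e^{-s}$ and take $c_0\ge\ln(1/\zeta)$. In the No case, for every $h\ge0$,
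$$\text{any } h \text{ sets cover at most a fraction } \psi(h/K)+2\zeta \text{ of } U.\tag{5}$$
For $h\le c_0K$ this follows from $(1-1/K)^h\ge e^{-h/K}-1/(K-1)$. For larger $h$ the bound exceeds one.

The reduction composes this instance with itself. The outer copy hides the right package in each year, and the inner copy hides the right small items within a package. Two resources tie each small item to its package, and a third limits the total number of small items.

**Theorem 5** *For $k=3$ and every fixed $\varepsilon>0$, approximating the optimal plan within $\rho^*+\varepsilon$ is NP-hard, even when all coins are deterministic.*

**Proof.** Let $F_{t,j}$ be the $j$-th set of group $t$.

*Items and budgets.* Year $t\le K$ offers a large item $b_{t,j}$ for each $j\in[g]$, and a small item $s_{t,j,F}$ for each $j\in[g]$ and $F\in\mathcal F$. Put $\Lambda=K+1$ and $Z=2K\Lambda^g+1$. Before scaling, the budgets are $(Z,Z,K)$, and the costs are
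$$b_{t,j}:\ \big(Z-K\Lambda^j,\ Z-K\Lambda^{g+1-j},\ 0\big),\qquad s_{t,j,F}:\ \big(\Lambda^j,\ \Lambda^{g+1-j},\ 1\big).$$
No two large items fit together, and no year can hold more than $K$ small items. Alongside $b_{t,j}$, a small item of index $j'>j$ exceeds the first budget, and one of index $j'<j$ exceeds the second. Any $K$ small items of index $j$ do fit with $b_{t,j}$.

*Targets.* There is a target of the first kind for each $u\in U$. It is met by $b_{t,j}$ exactly when $u\in F_{t,j}$.

Let $d=\lceil g/\zeta\rceil$, and call $u$ *light* if it lies in at most $d$ sets. An element lies in $g$ sets on average, so all but a $\zeta$ fraction of $U$ is light. For each light $u$, number the sets that contain it. There is a target of the second kind for each $(u,w_1,\dots,w_d)\in U^{d+1}$. It is met by $s_{t,j,F}$ exactly when $u$ is light and, for some $i$, the set $F_{t,j}$ is the $i$-th set containing $u$ and $w_i\in F$.

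Duplicate the targets, uniformly within each kind, so that the first kind makes up a fraction within $\zeta$ of $1/(e+1)$. Duplicate further until their total number $W$ is at least $1/\zeta$ times the number of items. Since $g$ and $d$ are constants, the construction has polynomial size.

*The Yes case.* Let the sets $F_{t,j(t)}$ partition $U$. In year $t$ take $b_{t,j(t)}$, together with the $K$ items $s_{t,j(t),F}$ for which $F$ belongs to the partition. This meets every target of the first kind, and every target of the second kind with $u$ light. So at least a fraction $1-\zeta$ of the targets is met.

*The No case.* Consider any feasible plan, and let $pK$ be the number of years in which it takes a large item. By (5), it meets at most a fraction $\psi(p)+2\zeta$ of the targets of the first kind.

Let $\lambda_{t,j}$ be the fraction of $U$ covered by the sets $F$ for which $s_{t,j,F}$ is chosen. In a year without a large item, $\sum_j\lambda_{t,j}\le1$, because at most $K$ small items are chosen and each set covers a $1/K$ fraction. In a year with a large item, all small items have the same index, so $\sum_j\lambda_{t,j}\le\psi(1)+2\zeta$ by (5). Hence
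$$\frac1K\sum_{t,j}\lambda_{t,j}\ \le\ 1-\frac pe+2\zeta .$$

Fix a light $u$. Different sets containing $u$ use different coordinates $w_i$. The fraction of tuples $(w_1,\dots,w_d)$ for which the target is met is therefore
$$1-\prod_{(t,j):\,u\in F_{t,j}}(1-\lambda_{t,j}).$$
This is the probability that $u$ is covered by a random family containing each $F_{t,j}$ independently with probability $\lambda_{t,j}$. Apply (5) to that family and use the concavity of $\psi$. It follows that the plan meets at most a fraction $\psi(1-p/e)+4\zeta$ of the targets of the second kind.

By concavity once more, the overall fraction of targets met is at most
$$\frac{\psi(p)}{e+1}+\frac{e\,\psi(1-p/e)}{e+1}+5\zeta\ \le\ \psi\Big(\frac{p}{e+1}+\frac{e-p}{e+1}\Big)+5\zeta\ =\ \rho^*+5\zeta .$$

*The landscape.* Create a patch for each item and each target, all initially in the prey state. Add an edge from each item to every target it meets, with both coins certain to succeed. The patch of a year-$t$ item has the above costs in year $t$. Every other release is unaffordable. Let $T=K+\lceil K/\zeta\rceil$.

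A target that is met is in the predator state from year $K+1$ onward, and any other target stays in the prey state. A plan that meets a fraction $\varphi$ of the targets thus has payoff between $(T-K)\varphi W$ and $T(\varphi+\zeta)W$. The optimum is at least $(1-\zeta)^2TW$ in the Yes case and at most $(\rho^*+6\zeta)TW$ in the No case. Taking $\zeta$ small proves the theorem. ∎

**Proof of Theorem 1.** For (a), run Algorithm 1 with $c=e/(e+1)$, and apply Algorithm 2 in each year with independent random bits. Algorithm 1 never reads the rounded sets. Conditional on $\xi$ and all configurations, the years are therefore rounded independently.

Put $\nu=(1-\gamma)^2$ and $p_t=1-e^{-c\bar z_{C,t}}$. By Theorem 3, a target $C$ is met with conditional probability at least
$$1-\prod_t(1-\nu p_t)\ \ge\ \nu\Big(1-\prod_t(1-p_t)\Big)=\nu\Big(1-e^{-c\sum_t\bar z_{C,t}}\Big).$$
The inequality holds because its left side is concave in $\nu\in[0,1]$ and vanishes at zero. By Theorem 2 and $\mathrm{OPT}\ge1$, the expected payoff is at least $(1-e^{-c}-5\gamma)\,\mathrm{OPT}$. Take $\gamma=\min\{\varepsilon/5,1/4\}$.

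When all coins are placed in $\xi_{T+1}$, the output is a random plan and $\mathrm{OPT}$ is the value of the optimal plan. When the coins are revealed yearly, $\mathrm{OPT}$ is at least the value of the optimal policy, because the past coins and releases determine the states. Proposition 2 then implements our rule from the states alone.

Part (c) follows in the same way from Theorem 4, since $1-e^{-0.74}>0.5228$.

For (b), add free resources to the instance of Theorem 5. With deterministic coins, the two optima coincide, and running a policy produces a plan. Payoffs lie in $[0,(1+\zeta)TW]$. For small $\zeta$, a randomized algorithm with ratio $\rho^*+\varepsilon$ would thus exceed the No bound with constant probability on Yes instances, and never on No instances. This would give $\mathrm{NP}=\mathrm{RP}$. ∎

## Related Work

Coverage with group budgets was introduced by Chekuri and Kumar (2004) and studied further by Farbstein and Levin (2017). Both analyze greedy algorithms for one resource, with an additional overall budget. Fairstein et al. (2020) obtain $1-1/e-\varepsilon$ for submodular maximization over many one-dimensional knapsacks when an item has the same cost in each, and they raise the case of knapsack-dependent costs. Szyfelbein (2026) treats coverage in that case through a configuration LP.

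Theorem 1 shows that $1-1/e$ is out of reach when the knapsacks have three dimensions and unrelated costs. It is consistent with the hardness of $k$-set packing, where each item selects its $k$ constraints from an unbounded supply. Under recurring budgets, all items of a year share the same $k$ constraints.

Several of our tools are borrowed. The truncated linear relaxation of coverage is standard (Ageev and Sviridenko 2004). Enumerating valuable items so that the rest are small relative to the residual budget follows Kulik, Shachnai, and Tamir (2013). Proposition 1 is the live-edge argument of Kempe, Kleinberg, and Tardos (2003), which Bjorck et al. (2017) use to prove submodularity. Kapralov, Post, and Vondrák (2013) also compound Feige's gap with a second loss, in their case the lack of information in an online problem.

The layers of Algorithm 1 adapt the TabularGreedy algorithm of Golovin, Krause, and Streeter (2009). Evaluating earlier iterations by recursive simulation is an idea of Cetin, Chen, and Goldberg (2025) and Zhang and Jaillet (2025), who obtain additive guarantees for multistage packing and convex programs. In conservation planning, Golovin et al. (2011) give a constant-factor policy for a known submodular objective when budgets and available patches change over time. The ingredients that determine the threshold here are the two rounding rules and the three-resource reduction.

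## Conclusions

For every fixed number $k\ge3$ of recurring resources, the approximation threshold of optimal biocontrol is $1-e^{-e/(e+1)}$, for plans and for policies alike. With at most two resources a strictly better ratio is attainable.

We have not determined the threshold for $k\le2$. Our lower bound carries over to arbitrary monotone submodular objectives, but our algorithms use the coverage structure, so the threshold for that larger class also remains open. Finally, the running time $(nT)^{O(k^2/\varepsilon^4)}$, up to a polynomial in the input length, is of theoretical interest only. The rounding rules themselves are fast and apply to configurations obtained by any method.

## Appendix

**Proof of Proposition 1.** Fix the coins. The occupied set $I_t$ does not depend on $X$, because prey and predator patches spread the prey alike and a release never occupies an empty patch.

Let $Q_t(X)$ be the predator set at the end of year $t$. The set $Q_1(X)$ is the initial predator set together with $X_1\cap I_1$. For $t\ge2$, the set $Q_t(X)$ is the union of $Q_{t-1}(X)$, the patches of $I_{t-1}$ reached from $Q_{t-1}(X)$ by a successful predator coin, and $X_t\cap I_t$. These operations distribute over unions, so by induction
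$$Q_t(X)=Q_t(\emptyset)\cup\bigcup_{x\in X}Q_t(\{x\}).$$
Since $P_t(X)=I_t\setminus Q_t(X)$, the $t$-th term of (1) equals $|Q_t(X)\setminus Q_t(\emptyset)|$. It therefore suffices to list the target $\{x:u\in Q_t(\{x\})\}$ for each pair $(u,t)$ with $u\notin Q_t(\emptyset)$. ∎

**Proof of Proposition 2.** In year $t\ge2$, the manager knows the state at the end of year $t-1$ and the state after the spread. The manager draws substitute coins $\hat\xi_t$ from the law of $\xi_t$ conditioned on this transition, and passes them to the policy.

This can be done efficiently. For each unoccupied or prey patch, the transition says only that its relevant incoming coins all failed, or that at least one succeeded. These groups of coins are disjoint, so each can be sampled one coin at a time, and the remaining coins are unconstrained.

Given everything before year $t$, the substitute $\hat\xi_t$ has the unconditioned law of $\xi_t$, and it produces the observed transition. By induction, the states and releases have the same joint law as in a run of the policy on the true coins. In (1), the expectation of $\sum_t|P_t(\emptyset)|$ does not depend on the policy, and $\sum_t|P_t(X)|$ is a function of the states. The expected payoffs therefore agree. ∎
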